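\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathbb F}
\newcommand{\h}{^{\mathrm H}}
\newcommand{\iu}{\mathrm i}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

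\title{Optimal regularity of storage functions of analytic passive\\ linear time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A passive linear time-varying system always has a storage function that is quadratic in the state, but this function can be discontinuous in time.
In this paper we determine how regular it can be made when the coefficients are real analytic.
For every $n\geq2$ we construct a passive system with $n$ states, one input and polynomial coefficients, none of whose storage functions is of class $\mathcal C^{1,\beta}$ in time for any $\beta>1/n$. For $n=1$ we construct one without a twice differentiable storage function.
We then prove that these examples are extremal: every passive system with $n$ states and analytic coefficients has a quadratic storage function that is locally of class $\mathcal C^{1,1/n}$. No controllability or rank condition is needed.
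If, in addition, the feedthrough matrix $D$ is such that the zeros of $\det(D+D\h)$ have order at most $2k$, then the optimal H\"older exponent is $1/\min\{n,k-1\}$ for $k\geq2$, while for $k=1$ there is a storage function of class $\mathcal C^\infty$.
\end{abstract}

\section{Introduction}

The passivity of a control system is certified by a storage function \cite{Wil72}. For a linear time-varying (LTV) system one looks for a quadratic one, $\frac12x\h Q(t)x$. The definition of passivity does not ask $Q$ to be regular, but its derivative appears in the Kalman--Yakubovich--Popov (KYP) inequality and in port-Hamiltonian representations. It is therefore important to know how much regularity can be required without losing passive systems.

Morandin and Hinsen \cite{MorH24} proved that every passive LTV system has a quadratic storage function, and that every such $Q$ is locally absolutely upper semicontinuous. This class allows jumps. Together with Cherifi, Gernandt and Mehrmann, they showed that a locally absolutely continuous $Q$ yields a port-Hamiltonian representation, and looked for conditions under which such a $Q$ exists. Their sufficient condition is that $D+D\h$ be locally uniformly positive definite, where $D$ is the feedthrough matrix \cite[Theorems 5.12 and 5.14]{CheGHMM24}.
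A singular $D+D\h$ can be treated by the methods of singular optimal control \cite{CleA78,Goh66} on intervals where certain ranks are constant. The difficulty lies at the times where these ranks drop. Agrachev and Beschastnyi \cite{AgrB18} studied Jacobi curves at such a time, for analytic problems with one input and under nondegeneracy conditions.
For nonlinear time-invariant systems, gaps between classes of regularity in the state variable were found by Rosier and Sontag \cite{RosS00}.

In this paper we determine how far the regularity in the existence theorem of \cite{MorH24} can be improved. Coefficients of class $\mathcal C^\infty$ do not even guarantee continuity (Example~\ref{ex:smooth}), so we consider real analytic ones. The answer then depends on the number $n$ of states: one can always achieve $Q\in\mathcal C^{1,1/n}_{\mathrm{loc}}$, and the exponent $1/n$ cannot be increased. For $n=1$ the latter means that a second derivative need not exist. Thus the KYP inequality of an analytic passive system always has a classical solution, but no H\"older exponent for $\dot Q$ works in all dimensions.
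We also find the optimal exponent when the zeros of $\det(D+D\h)$ have order at most $2k$. It is $1/\min\{n,k-1\}$ for $k\geq2$, while for $k=1$ one can achieve $Q\in\mathcal C^\infty$.

Our proof of existence uses several classical tools: Goh's transformation \cite{Goh66} in the form of \cite{CleA78}, principal solutions of Hamiltonian systems \cite{Cop71}, and the local theory of singular differential equations \cite{Mal74,PutS03}. With them we expand an extremal storage function in fractional powers of time on each side of a singular time. The main step is to prove that the two expansions agree to a sufficiently high order. For this we carry a familiar fact on time-invariant systems, that two spectral factors differ by an all-pass factor, over to a skew field of differential operators with two involutions, one for each side.

The paper is organized as follows. Section~\ref{sec:prelim} collects preliminary material, and Section~\ref{sec:lower} contains the examples that limit the regularity. In Section~\ref{sec:supply} we expand the required supply on each side of a singular time, and in Section~\ref{sec:match} we compare the two expansions. In Section~\ref{sec:main} we construct storage functions of optimal regularity. One technical lemma is proved in the appendix.

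\subsection{Notation}

We write $M\h$ for the conjugate transpose, $e_j$ for the standard basis vectors, and $\leq$ for the Loewner order. A Hermitian matrix function $Q$ is \emph{weakly decreasing} if $Q(t_0)\geq Q(t_1)$ whenever $t_0\leq t_1$. One-sided limits are denoted by $Q(t^\pm)$. Matrix blocks are allowed to be empty.

\emph{Analytic} means real analytic with complex values. A function is \emph{meromorphic} if it becomes analytic near $t=0$ after multiplication by an integer power of $t$.
For $0<\beta\leq1$, the class $\mathcal C^{1,\beta}_{\mathrm{loc}}$ consists of the differentiable functions whose derivative is locally H\"older continuous with exponent $\beta$. We abbreviate
\[
\mathcal R_0=\mathcal C^\infty,\qquad \mathcal R_d=\mathcal C^{1,1/d}_{\mathrm{loc}}\quad(d=1,2,\ldots),
\]
and we read $1/d$ as $+\infty$ when $d=0$.

\subsection{Setting}

We study systems
\begin{equation}\label{eq:sys}
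\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u
\end{equation}
on an open interval $\T\subseteq\R$, with $x\in W^{1,1}_{\mathrm{loc}}(\T,\C^n)$ and $u,y\in L^2_{\mathrm{loc}}(\T,\C^m)$. We call the system \emph{analytic} if $A,B,C,D$ are analytic on $\T$. Passivity is defined as in \cite{MorH24}.

\begin{definition}
A \emph{storage function} for \eqref{eq:sys} is a map $V:\T\times\C^n\to[0,\infty)$ with $V(\cdot,0)=0$ such that
\[
V(t_1,x(t_1))-V(t_0,x(t_0))\leq\int_{t_0}^{t_1}\re(y\h u)\,\mathrm dt
\]
for all solutions and all $t_0\leq t_1$. The system is \emph{passive} if it has a storage function. A storage function is \emph{quadratic} if it has the form $V_Q(t,x)=\frac12x\h Q(t)x$ with $Q=Q\h$.
\end{definition}

Given an analytic system, we fix $k\in\{1,2,\ldots,\infty\}$ such that all zeros of $\det(D+D\h)$ have order at most $2k$, and we set
\begin{equation}\label{eq:d}
d=\min\{n,k-1\}.
\end{equation}
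The choice $k=\infty$, which gives $d=n$, is always allowed. In particular, it covers $\det(D+D\h)\equiv0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dissipative matrix functions}

We will need more general supply rates, as well as indefinite storage. Consider
\begin{equation}\label{eq:gen}
\dot x=Ax+Bu,\qquad s=x\h Wx+2\re(u\h Cx)+u\h Ru,
\end{equation}
with smooth coefficients on an open interval and with $W,R$ Hermitian.

\begin{definition}
A Hermitian matrix function $Q$ is \emph{dissipative} for \eqref{eq:gen} if
\begin{equation}\label{eq:diss}
x(t_1)\h Q(t_1)x(t_1)-x(t_0)\h Q(t_0)x(t_0)\leq\int_{t_0}^{t_1}s\,\mathrm dt
\end{equation}
for all solutions and all $t_0\leq t_1$.
\end{definition}

\noindent The system \eqref{eq:sys} corresponds to $W=0$ and $R=D+D\h$. In that case $V_Q$ is a storage function if and only if $Q$ is dissipative and $Q\geq0$.

Let $Q$ be dissipative and let $X$ be a fundamental matrix of $\dot x=Ax$. Taking $u=0$ shows that $X\h QX-\int X\h WX$ is weakly decreasing, as in \cite[Lemma 3.1]{MorH24}. Hence $Q$ is locally bounded, has at most countably many discontinuities, and satisfies
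\begin{equation}\label{eq:jumps}
Q(t^-)\geq Q(t)\geq Q(t^+).
\end{equation}
If $A=W=0$, then $Q$ itself is weakly decreasing. Applying a constant input for a short time, starting from the zero state, shows that $R\geq0$.

A Hermitian $Q\in\mathcal C^1$ is dissipative if and only if its \emph{dissipation rate} $s-\ddt(x\h Qx)$, which is a Hermitian form in $(x,u)$, is nonnegative at all times. This is the KYP inequality.

\subsection{Expansions in fractional powers}

Let $\K=\bigcup_{q\geq1}\C((t^{1/q}))$ be the field of formal Puiseux series, with termwise differentiation. The \emph{order} $\ord a$ of $a\in\K$ is its smallest exponent, with $\ord0=+\infty$. The order of a matrix is the smallest order of its entries.

\begin{definition}
A function $f$ is \emph{tame at $0^\pm$} if $f(t)=|t|^{-N}g(|t|^{1/q})$ for small $\pm t>0$, where $N,q$ are positive integers and $g\in\mathcal C^\infty(\R)$. The Taylor series of $g$ gives an asymptotic series $f\sim\sum_\nu f_\nu|t|^\nu$. The \emph{expansion} of $f$ is the Puiseux series
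\[
\wh f=\sum_\nu f_\nu t^\nu\quad\text{at }0^+,\qquad\qquad
\wh f=\sum_\nu f_\nu e^{\iu\pi\nu}t^\nu\quad\text{at }0^-.
\]
\end{definition}

\noindent On each side, tame functions are closed under sums, products and derivatives, and $f\mapsto\wh f$ respects these operations. If $f$ is scalar and $\wh f\neq0$, then $1/f$ is tame. Both expansions of a meromorphic function are its Laurent series, with which we identify it.

The two sides differ in the way they treat complex conjugation. It becomes the involution $*$ at $0^+$ and the involution $\sharp$ at $0^-$, where
\[
(ct^\nu)^*=\overline c\,t^\nu,\qquad (ct^\nu)^\sharp=\overline c\,e^{2\pi\iu\nu}t^\nu .
\]
On matrices, $*$ and $\sharp$ include transposition. They coincide on Laurent series.

\subsection{Singular linear differential equations}

We use three classical results. The first is the Hukuhara--Turrittin--Levelt theorem, see \cite[Chapter 3]{PutS03}. The other two are Malgrange's theorem on smooth solutions, applied after the substitution $|t|=\tau^q$, and his index theorem \cite{Mal74}.

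\begin{theorem}\label{thm:classical}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $\mathcal A\in\K^{N,N}$ there is an invertible $S\in\K^{N,N}$ such that
\begin{equation}\label{eq:normal}
S^{-1}(\mathcal AS-\dot S)=\diag_j\bigl(\dot\phi_jI+t^{-1}(\lambda_jI+J_j)\bigr),
\end{equation}
where $\phi_j$ is a finite linear combination of negative rational powers of $t$, $\lambda_j\in\C$, and $J_j$ is constant and nilpotent. The $\phi_j$, counted with the sizes of their blocks, are called the \emph{determining factors} of $\mathcal A$. They are invariant under all transformations $\mathcal A\mapsto S^{-1}(\mathcal AS-\dot S)$, and those of a block triangular matrix are those of its diagonal blocks.
\item[(ii)] If $\mathcal A$ is tame at $0^\pm$, then every solution of $\dot a=\wh{\mathcal A}a$ in $\K^N$ is the expansion of a tame solution of $\dot a=\mathcal Aa$.
\item[(iii)] Let $\mathcal A$ be meromorphic, and let the $N\times N$ matrices $\mathcal E$ and $\mathcal{EA}$ be analytic, with $\det\mathcal E\not\equiv0$. Then the operator $a\mapsto\mathcal E(\dot a-\mathcal Aa)$ on $\C[[t]]^N$ has finite-dimensional kernel and cokernel. Its index is at least $N-\ord\det\mathcal E$, with equality if and only if all determining factors of $\mathcal A$ vanish.
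\end{enumerate}
\end{theorem}

\section{Limits to the regularity of storage functions}\label{sec:lower}

To bound the regularity of all storage functions at once, we construct systems for which they all coincide on a subinterval.

\begin{lemma}\label{lem:rigid}
Let \eqref{eq:sys} have polynomial coefficients and let $\T=(-\infty,1)$. Let $Q\in\mathcal C^1((-\infty,1])$ be dissipative with $Q(1)=0$. Suppose that through every point of $(0,1)\times\C^n$ there passes a solution on $[0,1]$ with $x(0)=0$ along which the dissipation rate vanishes. Then $V_Q$ is a storage function, and every storage function equals $V_Q$ on $(0,1)\times\C^n$.
\end{lemma}
\begin{proof}
Taking $u=0$ and $t_1\to1$ in \eqref{eq:diss} gives $Q\geq0$, so $V_Q$ is a storage function. Let $V$ be any storage function, and consider the given solution through $(t_1,\xi)$. For $t_1<t_2<1$ we have
\[
V_Q(t_1,\xi)-V_Q(t_2,x(t_2))=-\int_{t_1}^{t_2}\re(y\h u)\,\mathrm dt\leq V(t_1,\xi)\leq\int_0^{t_1}\re(y\h u)\,\mathrm dt=V_Q(t_1,\xi).
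\]
The claim follows for $t_2\to1$.
\end{proof}

\noindent The main example is a time-invariant regulator problem written in a singular time scale. The scale is chosen so that the fractional powers cancel in the coefficients, but not in the storage function.

\begin{theorem}\label{thm:lower}
For every $n\geq2$ there is a passive system on $\T=(-\infty,1)$ with $n$ states, one input, real polynomial coefficients and $D=\frac12t^{2n+2}$, such that every storage function satisfies
\begin{equation}\label{eq:lower}
V(t,e_1)=c_0+c_1t+c_2t^{1+1/n}+o(t^{1+1/n})\qquad\text{as }t\to0^+,
\end{equation}
with $c_2>0$. In particular, $V(\cdot,e_1)\notin\mathcal C^{1,\beta}_{\mathrm{loc}}$ for every $\beta>1/n$.
\end{theorem}
\begin{proof}
Let $A$ be the upper shift matrix and $B=e_n$, so that $x=(z,\dot z,\ldots,z^{(n-1)})$ and $u=z^{(n)}$ for a scalar function $z$. The pair $(-A,B)$ is controllable and $(-A,e_1^\top)$ is observable. By standard regulator theory \cite{AndM90}, there is a real matrix $P_0>0$ with
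\[
A^\top P_0+P_0A+P_0BB^\top P_0=e_1e_1^\top,
\]
such that all eigenvalues of $A_0=A+BB^\top P_0$ have positive real part.

Let $a=\frac{n+1}{2n}$. For $t>0$ let $\delta=t^{2a}\ddt$ and $f=t^az$. By induction,
\[
\delta^jf=t^{a+j/n}\prod_{l=0}^{j-1}\Bigl(t\ddt+a+\frac ln\Bigr)z,\qquad j=0,\ldots,n.
\]
Hence $\mathbf f=(f,\delta f,\ldots,\delta^{n-1}f)$ equals $S(t)x$, where $S(t)$ is triangular and invertible, $t^{-a}S$ is a real polynomial in $t^{1/n}$, and $t^{-a}Se_1\to e_1$ as $t\to0^+$. For $j=n$ we obtain
\[
\delta^nf=t^a\bigl(t^{n+1}u+g(t)x\bigr),
\]
where the row vector $g$ is a real polynomial in $t$. Define
\[
\ell=|z|^2+|t^{n+1}u+gx|^2,\qquad P(t)=\begin{cases}0&\text{for }t\leq0,\\ S(t)^\top P_0S(t)&\text{for }t>0.\end{cases}
\]
Then $P\in\mathcal C^1$. Since $\delta\mathbf f=A\mathbf f+B\delta^nf$, the equation for $P_0$ gives
\[
\delta(\mathbf f\h P_0\mathbf f)=|f|^2+|\delta^nf|^2-|\delta^nf-B^\top P_0\mathbf f|^2.
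\]
Dividing by $t^{2a}$, we find
\begin{equation}\label{eq:rate}
\ell-\ddt(x\h Px)=\begin{cases}\ell&\text{for }t<0,\\ t^{-2a}|\delta^nf-B^\top P_0\mathbf f|^2&\text{for }t>0.\end{cases}
\end{equation}

Let $M$ solve $\dot M+A^\top M+MA=e_1e_1^\top+g^\top g$ with $M(1)=P(1)$. It is a polynomial, since $A$ is nilpotent. With
\[
C=t^{n+1}g-B^\top M,\qquad D=\tfrac12t^{2n+2},
\]
we have $2\re(y\h u)=\ell-\ddt(x\h Mx)$. Therefore $Q=P-M$ has the nonnegative dissipation rate \eqref{eq:rate}, and $Q(1)=0$.

For $t>0$ the rate vanishes along the solutions $\mathbf f(t)=\exp(-nt^{-1/n}A_0)\mathbf f_0$, $\mathbf f_0\in\C^n$. These pass through every point of $(0,1)\times\C^n$, and along them $x$ and $u$ tend to zero as $t\to0^+$. By Lemma~\ref{lem:rigid}, the system is passive and every storage function satisfies
\[
2V(t,e_1)=(e_1^\top P_0e_1+o(1))\,t^{1+1/n}-e_1^\top M(t)e_1 .
\]
Since $1+1/n<2$, this proves \eqref{eq:lower}.
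\end{proof}

\noindent For $n=1$ the exponent $1+1/n$ is an integer, so the storage function has to be forced on both sides of the singular time.

\begin{theorem}\label{thm:lower1}
There is a passive system on $\T=(-\infty,1)$ with $n=m=1$, real polynomial coefficients and $D=\frac12t^4$, such that for no storage function $V$ is $V(\cdot,1)$ twice differentiable at $0$.
\end{theorem}
\begin{proof}
Let $\dot x=u$ and $w=t^2u+(1+2t)x$. For $t\neq0$ the function $f=t^2e^{-1/t}x$ satisfies $\dot f=e^{-1/t}w$. Set $P(t)=0$ for $t\leq0$, and for $t>0$ set
\[
P(t)=\frac{t^4e^{-2/t}}{g(t)},\qquad g(t)=\int_0^te^{-2/\tau}\,\mathrm d\tau=t^2e^{-2/t}\int_0^\infty\frac{e^{-2r}}{(1+tr)^2}\,\mathrm dr .
\]
Then $P$ is smooth on $[0,1]$, with $P(t)=2t^2+O(t^3)$ there. Let $\dot M=(1+2t)^2$ with $M(1)=P(1)$, and let $C=t^2(1+2t)-M$ and $D=\frac12t^4$. Then $2\re(y\h u)=|w|^2-\ddt(M|x|^2)$.

The dissipation rate of $Q=P-M$ is $|w|^2$ for $t<0$ and $|w-e^{-1/t}f/g|^2$ for $t>0$. The latter vanishes when $f$ is a constant multiple of $g$, and then $x,u\to0$ as $t\to0^+$. By Lemma~\ref{lem:rigid}, the system is passive and every storage function $V$ equals $V_Q$ for $t>0$.

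For $t<0$, regard $\wt V=2V+M|x|^2$ as a function of $(t,f)$. Steering with $w$ proportional to $e^{-1/t}$ gives
\[
\wt V(t_1,f_1)-\wt V(t_0,f_0)\leq|f_1-f_0|^2\Big/\int_{t_0}^{t_1}e^{-2/\tau}\,\mathrm d\tau\qquad\text{for }t_0<t_1<0.
\]
Taking $f_0=0$ and $t_0\to-\infty$ shows that $\wt V\leq0$. Taking $f_1=0$ and $t_1\to0^-$ shows that $\wt V\geq0$. Thus $2V(t,1)+M(t)$ equals $0$ for $t<0$ and $2t^2+O(t^3)$ for $t>0$.
\end{proof}

\noindent The rest of the paper shows that no analytic system is worse than these examples.

\section{The required supply}\label{sec:supply}

In this section and the next we work near $t=0$, and we decrease $\varepsilon>0$ whenever necessary. We start with the reduction of a singular problem to a regular one \cite{CleA78,Goh66}. We include a proof, because we need the same meromorphic transformation to work on both sides of $0$.

\begin{lemma}\label{lem:reduce}
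Let \eqref{eq:gen} have meromorphic coefficients, and suppose that it has a dissipative function on $(-\varepsilon,0)$ and one on $(0,\varepsilon)$. Then there are $r\leq n$ and meromorphic matrices $T,U,U',F,G$, $Q_0=Q_0\h$ and $\wt W=\wt W\h$, with $T(t)\in\C^{r,n}$ of rank $r$, such that the following holds on every open interval contained in $\{0<|t|<\varepsilon\}$.
\begin{enumerate}
\item[(i)] For every solution $(x,u)$, the functions $z=Tx$ and $w=Ux+U'u$ satisfy
\begin{equation}\label{eq:red}
\dot z=Fz+Gw,\qquad \wt s:=z\h\wt Wz+\|w\|^2=s-\ddt(x\h Q_0x).
\end{equation}
\item[(ii)] The dissipative functions of \eqref{eq:gen} are exactly the functions $Q_0+T\h PT$, where $P$ is dissipative for the system $\dot z=Fz+Gw$ with supply rate $\wt s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $n+m$. Suppose first that $\det R\not\equiv0$, which includes $m=0$. Then $R>0$ for $0<|t|<\varepsilon$. The pivots of the $LDL\h$ factorization of $R$ are meromorphic and positive on both sides of $0$, so they are squares of real meromorphic functions. Thus $R=R_0\h R_0$ with $R_0$ meromorphic, and we take
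\begin{equation}\label{eq:regular}
Q_0=0,\qquad z=x,\qquad w=R_0(u+R^{-1}Cx).
\end{equation}

If $\det R\equiv0$, a meromorphic change of inputs makes the last row and column of $R$ vanish. Let $b$ be the last column of $B$ and $c$ the last row of $C$. We claim that every dissipative $Q$ satisfies
\begin{equation}\label{eq:goh}
b\h Q=c.
\end{equation}
Let $Q$ be continuous at $t$, and apply the input $\lambda e_m/\eta$ on $[t,t+\eta]$, starting from $x(t)=\xi$. For $\eta\to0$, the inequality \eqref{eq:diss} becomes
\[
2\re\bigl(\overline\lambda\,(b\h Q-c)\xi\bigr)\leq|\lambda|^2\bigl(\re(cb)-b\h Qb\bigr).
\]
Since $\lambda$ and $\xi$ are arbitrary, \eqref{eq:goh} holds at $t$. At any other time it holds for $Q(t^\pm)$ by taking limits. Then \eqref{eq:jumps} gives $b\h(Q(t)-Q(t^+))b=0$ with $Q(t)-Q(t^+)\geq0$, which proves the claim.

If $b\equiv0$, then $c\equiv0$ and we delete the input $u_m$. Otherwise a meromorphic change of states gives $b=e_n$. By \eqref{eq:goh}, every dissipative function then has the form $Q=Q'+\diag(P,0)$, where $Q'$ is the meromorphic Hermitian matrix with last row $c$, last column $c\h$ and zeros elsewhere. The input $u_m$ occurs neither in $s-\ddt(x\h Q'x)$ nor in the equations for $x_1,\ldots,x_{n-1}$. These therefore define a problem of the form \eqref{eq:gen} with state $(x_1,\ldots,x_{n-1})$ and input $(u_1,\ldots,u_{m-1},x_n)$. The original solutions correspond to those new solutions for which $x_n\in W^{1,2}_{\mathrm{loc}}$. Such inputs are dense in $L^2$ on compact intervals, so $Q$ is dissipative if and only if $P$ is dissipative for the new problem. In both cases $n+m$ has decreased, and the induction hypothesis applies.
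\end{proof}

\noindent Until the end of Section~\ref{sec:match} we consider \eqref{eq:gen} under the following assumptions. In Section~\ref{sec:main} they will be verified for an auxiliary system attached to an arbitrary analytic passive system.
\begin{enumerate}
\item[(A1)] $A=W=0$, the matrices $B,C,R$ are analytic near $0$, and $\ord\det R\leq2k$.
\item[(A2)] No constant vector $\xi\neq0$ satisfies $\xi\h B\equiv0$.
\item[(A3)] There is $c>0$ such that $\pm\int_0^ts\geq c\|x(t)\|^2$ whenever $x(0)=0$ and $0<\pm t<\varepsilon$.
\end{enumerate}
We keep the notation \eqref{eq:d}. For $0<\pm t<\varepsilon$ we define the Hermitian matrix $\Pi(t)$ by
\begin{equation}\label{eq:Pi}
\pm\xi\h\Pi(t)\xi=\inf\Bigl\{\pm\int_0^ts\ :\ x(0)=0,\ x(t)=\xi\Bigr\}.
\end{equation}
For $t>0$ this is the \emph{required supply} \cite{Wil72} from the zero state at time $0$. By (A2) and analyticity, the Gramian $\int_0^tBB\h$ is invertible for $t\neq0$ and has a meromorphic inverse. Thus every $\xi$ can be reached with an input whose size is bounded by $\|\xi\|$ times a power of $1/|t|$. The right-hand side of \eqref{eq:Pi} is a Hermitian form in $\xi$, being the square of a quotient seminorm of a semi-inner product space. For some $N$ we obtain
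\begin{equation}\label{eq:bounds}
cI\leq\pm\Pi(t)\leq|t|^{-N}I.
\end{equation}

Concatenating solutions shows that $\Pi$ is dissipative on $(-\varepsilon,0)$ and on $(0,\varepsilon)$. By Lemma~\ref{lem:reduce} we can therefore write
\[
\Pi=Q_0+T\h PT,\qquad\text{and we set}\qquad F_P=F+GG\h P,\qquad \mathcal H=\bmat{F&GG\h\\ \wt W&-F\h}.
\]

\begin{theorem}\label{thm:tame}
On each side of $0$ the following statements hold.
\begin{enumerate}
\item[(i)] $P$ is smooth and solves the Riccati equation
\begin{equation}\label{eq:ric}
\dot P+F\h P+PF+PGG\h P=\wt W.
\end{equation}
\item[(ii)] If $\psi\neq0$ solves $\dot\psi=-F_P\h\psi$, then $G\h\psi$ is not square integrable near $0$.
\item[(iii)] $P$ and $\Pi$ are tame.
\end{enumerate}
\end{theorem}
\begin{proof}
Time reversal preserves the assumptions and replaces $\Pi(t)$ and $P(t)$ by $-\Pi(-t)$ and $-P(-t)$, so we only consider $t>0$.

Let $Q$ be dissipative on some interval $(0,t_1)$. Then $x(t)\h Q(t)x(t)\leq\int_0^ts$ whenever $x(0)=0$ and $u$ vanishes near $0$, and by density for all $u$. Hence $Q\leq\Pi$. By Lemma~\ref{lem:reduce}, $P$ is the largest dissipative function of the reduced system on every interval $(0,t_1)$.

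(i) Let $t_0\in(0,\varepsilon)$, and let $P'$ solve \eqref{eq:ric} with $P'(t_0)=P(t_0)$ on a maximal interval $[t_0,t_1)$, where $t_1\leq\varepsilon$. Its dissipation rate is
\begin{equation}\label{eq:square}
\wt s-\ddt(z\h P'z)=\|w-G\h P'z\|^2.
\end{equation}
The feedback $w=G\h P'z$ shows that $P\leq P'$. On the other hand, $P$ on $(0,t_0]$ followed by $P'$ is dissipative, so $P'\leq P$. Thus $P=P'$, and $t_1=\varepsilon$ because $P$ is locally bounded.

(ii) Otherwise $P+\psi\psi\h/(1+\int_0^t\|G\h\psi\|^2)$ would be a larger solution of \eqref{eq:ric}.

(iii) Let $(z,p)$ solve the linear system with matrix $\mathcal H$, and put $\psi=p-Pz$. Then
\begin{equation}\label{eq:triangular}
\dot z=F_Pz+GG\h\psi,\qquad\dot\psi=-F_P\h\psi.
\end{equation}
Fix $t_1\in(0,\varepsilon)$, and let $\Psi$ be the fundamental matrix of the second equation with $\Psi(t_1)=I$. The solutions with $z(\tau)=0$ are characterized by
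\[
z(t_1)=\Bigl(\int_\tau^{t_1}\Psi\h GG\h\Psi\Bigr)\psi(t_1).
\]
By (ii), monotonicity in $\tau$ and compactness of the unit sphere, the smallest eigenvalue of the integral tends to $+\infty$ as $\tau\to0^+$. Hence the subspace $\{z=0\}$, transported by the flow of $\mathcal H$ from time $\tau$ to time $t_1$, converges to the graph of $P(t_1)$.

We apply Lemma~\ref{lem:limit} to the system induced by $\mathcal H$ on $\bigwedge^r\C^{2r}$, taking for $\omega$ the Pl\"ucker vector of $\{z=0\}$. It shows that the graph of $P(t)$ has a tame Pl\"ucker vector $a(t)$ with $\wh a\neq0$. Let $a_0$ be the coordinate of $a$ that corresponds to the $z$-block. Up to signs, the coordinates of $a/a_0$ are the minors of $P$. By \eqref{eq:bounds} these are bounded by a power of $1/t$, so $\wh a_0\neq0$. Therefore $a/a_0$ is tame, and so are $P$ and $\Pi$.
\end{proof}

\section{Matching the one-sided expansions}\label{sec:match}

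We denote the expansions of $\Pi,P,F_P$ at $0^+$ by $\Pi_1,P_1,F_1$, and those at $0^-$ by $\Pi_2,P_2,F_2$. Then $P_1^*=P_1$ and $P_2^\sharp=P_2$, and both solve the same equation \eqref{eq:ric} over $\K$. Their difference $\Delta=P_1-P_2$ satisfies
\begin{equation}\label{eq:Delta}
\dot\Delta+F_1^*\Delta+\Delta F_2=0,\qquad\Pi_1-\Pi_2=T^*\Delta T.
\end{equation}
Our aim is to show that $\Pi_1-\Pi_2$ is small. It vanishes if $r=0$, so in the next three lemmas we assume $r\geq1$.

\subsection{The determining factors}

The number $1/d$ enters through the following parity argument.

\begin{lemma}\label{lem:slopes}
Every nonzero determining factor of $F_1$ or $F_2$ has order at most $-1/d$. If $d=0$, all determining factors vanish.
\end{lemma}
\begin{proof}
By \eqref{eq:triangular} and Theorem~\ref{thm:classical}(i), the determining factors of $\mathcal H$ can be listed as pairs $\phi,-\phi^*$, where $\phi$ runs through those of $F_1$. They can also be listed as pairs $\phi,-\phi^\sharp$, where $\phi$ runs through those of $F_2$. Suppose that the order $-\sigma<0$ occurs. Then it occurs $2l$ times, with $1\leq l\leq r\leq n$. Computing the product of the $2l$ leading coefficients from each list gives
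\[
(-1)^l\prod_{j=1}^l|c_j|^2=(-1)^le^{-2\pi\iu l\sigma}\prod_{j=1}^l|c_j'|^2
\]
with nonzero $c_j,c_j'$. Hence $l\sigma$ is a positive integer, and $\sigma\geq1/l$.

It remains to show that $l\leq k-1$ if $k<\infty$. In this case the reduction is \eqref{eq:regular}, so $r=n$ and
\[
\mathcal H=\mathcal BR^{-1}\bmat{-C&B\h},\qquad\mathcal B=\bmat{B\\C\h}.
\]
Let $\mathcal O$ be the ring of analytic germs at $0$. The rows $e\in\mathcal O^{1,2n}$ with $e\mathcal B\in\mathcal O^{1,m}R$ form a free submodule, whose codimension is at most $\dim(\mathcal O^{1,m}/\mathcal O^{1,m}R)=\ord\det R$. A basis of it gives a matrix $\mathcal E$ such that $\mathcal{EH}$ is analytic and $\ord\det\mathcal E\leq2k$. By Theorem~\ref{thm:classical}(iii), the equation $\dot a=\mathcal Ha$ has more than $2n-2k$ independent formal solutions. On the other hand, comparing orders shows that a block of \eqref{eq:normal} with $\phi_j\neq0$ has no nonzero solution over $\K$. Thus there are at most $2n-2l$ independent formal solutions, and $l<k$.
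\end{proof}

\subsection{The quotient of two spectral factors}

Let $\D=\K[\partial]$ be the ring of differential operators, in which $\partial a=a\partial+\dot a$, and let $\theta=t\partial$. Products involving $\partial$ or $\theta$ always denote compositions. The ring $\D$ has Euclidean division on both sides, and hence a skew field of fractions $\F$. Finitely many elements of $\F$ have a common right denominator, and valuations and involutions extend uniquely from $\D$ to $\F$, see e.g.~\cite{Coh95}.
We extend $*$ and $\sharp$ to involutions that reverse products by setting $\partial^*=\partial^\sharp=-\partial$. Both send $\theta$ to $-\theta-1$, which is complex conjugation on the line $\re\theta=-\frac12$.

For $\rho\geq0$ we use the valuations associated with the Newton polygon of an operator,
\[
\ord_\rho\sum_ja_j\theta^j=\min_j(\ord a_j-\rho j),\quad\text{or equivalently}\quad
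\ord_\rho\sum_jb_j\partial^j=\min_j\bigl(\ord b_j-(1+\rho)j\bigr).
\]
The \emph{leading part} of an operator is the sum of its terms $ct^\nu\theta^j$ with the smallest $\nu-\rho j$. Since $f(\theta)t^\nu=t^\nu f(\theta+\nu)$, leading parts multiply like commutative polynomials if $\rho>0$, and with a shift of $\theta$ if $\rho=0$. Thus $\ord_\rho(ab)=\ord_\rho a+\ord_\rho b$, and $\ord_\rho$ extends to $\F$. It is invariant under both involutions. For matrices we again take the minimum over the entries.

Every column $a$ with entries in $\F$ satisfies
\begin{equation}\label{eq:positive}
\ord_\rho(a^*a)=2\ord_\rho a=\ord_\rho(a^\sharp a).
\end{equation}
To see this, clear denominators and evaluate the leading parts at $\re\theta=-\frac12$. For $*$ substitute $\tau^\nu$ for $t^\nu$, and for $\sharp$ substitute $e^{-\iu\pi\nu}\tau^\nu$, where $\tau>0$. For $\rho>0$ the lowest terms of the product become a sum of squared moduli, so they cannot cancel. For $\rho=0$ the same argument applies after writing the leading part of $a$ as $f(\theta)t^\nu$.

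Finally, $\F$ embeds in the skew field of Puiseux series $\sum_\nu t^\nu f_\nu(\theta)$ whose coefficients $f_\nu$ are rational functions, with the commutation rule above. In this representation $\ord_0$ is the smallest exponent $\nu$.

\begin{lemma}\label{lem:allpass}
Let $\mathcal X=\Delta(\partial-F_2)^{-1}$ and $\mathcal U=I-G^*\mathcal XG$. Then $\ord_\rho\mathcal U\geq0$ for all $\rho\geq0$. Moreover, in the series $\mathcal U=\sum_{\nu\geq0}t^\nu\mathcal U_\nu(\theta)$, the coefficient $\mathcal U_0$ has no pole on the line $\re\theta=-\frac12$.
\end{lemma}
\begin{proof}
The matrices $\partial-F$ and $\partial-F_i$ raise the degree in $\partial$ of every nonzero column over $\D$, so they are invertible over $\F$. Define
\[
\mathcal Z=(\partial-F)^{-1}G,\qquad\mathcal L=I+\mathcal Z^*\wt W\mathcal Z,\qquad\mathcal M_i=I-G^*P_i\mathcal Z.
\]
Since $(\partial-F_i)\mathcal Z=G\mathcal M_i$, the matrix $\mathcal M_i$ has the inverse $I+G^*P_i(\partial-F_i)^{-1}G$, and
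\[
\mathcal M_1=\mathcal M_2-G^*\Delta\mathcal Z=\mathcal U\mathcal M_2.
\]
The elements of $\F$ on which $*$ and $\sharp$ agree form a skew subfield $\F_0$ that is stable under $*$. It contains $\partial$ and all Laurent series, and hence the entries of $\mathcal Z$ and $\mathcal L$. From $G=(\partial-F)\mathcal Z$ and \eqref{eq:ric} we obtain
\[
\mathcal M_1^*\mathcal M_1=I+\mathcal Z^*\bigl((\partial+F^*)P_1-P_1(\partial-F)+P_1GG^*P_1\bigr)\mathcal Z=\mathcal L,
\]
and in the same way $\mathcal M_2^\sharp\mathcal M_2=\mathcal L$.

By \eqref{eq:positive}, $b^*\mathcal Lb\neq0$ for every column $b\neq0$. The Gram--Schmidt process over $\F_0$ therefore gives a basis $(b_j)$ with $b_l^*\mathcal Lb_j=0$ for $l\neq j$. With $h_j=b_j^*\mathcal Lb_j$ we have $\mathcal L^{-1}=\sum_jb_jh_j^{-1}b_j^\sharp$, so
\[
\mathcal U=\mathcal M_1\mathcal L^{-1}\mathcal M_2^\sharp=\sum_j(\mathcal M_1b_j)\,h_j^{-1}(\mathcal M_2b_j)^\sharp,
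\qquad
h_j=(\mathcal M_1b_j)^*(\mathcal M_1b_j)=(\mathcal M_2b_j)^\sharp(\mathcal M_2b_j).
\]
By \eqref{eq:positive}, $\ord_\rho(\mathcal M_1b_j)=\ord_\rho(\mathcal M_2b_j)=\frac12\ord_\rho h_j$. This proves that $\ord_\rho\mathcal U\geq0$.

Now fix $j$, take $\rho=0$, and let $f_i(\theta)t^\nu$ be the leading term of $\mathcal M_ib_j$. The two formulas for $h_j$ give $f_1^*f_1=e^{2\pi\iu\nu}f_2^*f_2$, so $\|f_1\|=\|f_2\|$ on the line $\re\theta=-\frac12$. The leading term of the $j$-th summand is $e^{2\pi\iu\nu}f_1f_2^*/(f_1^*f_1)$, which has norm one on this line. Hence $\mathcal U_0$ is bounded there.
\end{proof}

\noindent By Theorem~\ref{thm:classical}(i) and Lemma~\ref{lem:slopes}, there are invertible $S_1,S_2\in\K^{r,r}$ with
\[
S_i^{-1}(F_iS_i-\dot S_i)=t^{-1}\diag(L_i,E_i),\qquad L_i\text{ constant},\qquad\ord E_i^{-1}\geq1/d.
\]
Here $E_i$ collects the blocks with a nonzero determining factor, and it is empty if $d=0$. For every $N$ we have
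\begin{equation}\label{eq:neumann}
(\theta-E_2)^{-1}=-\sum_{j<N}(E_2^{-1}\theta)^jE_2^{-1}+(E_2^{-1}\theta)^N(\theta-E_2)^{-1}.
\end{equation}
If $0\leq\rho<1/d$, then $\ord_\rho$ of the last term tends to $+\infty$ with $N$. The extremality of $\Pi$ now implies that $\Delta$ involves only the blocks $E_i$.

\begin{lemma}\label{lem:block}
Partition the rows of $\wt\Delta=S_1^*\Delta S_2$ according to $(L_1,E_1)$ and its columns according to $(L_2,E_2)$. Then only the lower right block can be nonzero. In particular, $\Delta=0$ if $d=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:Delta},
\[
t\dot{\wt\Delta}+\diag(L_1,E_1)^*\wt\Delta+\wt\Delta\diag(L_2,E_2)=0.
\]
The upper right block $Y$ thus satisfies $Y=-(t\dot Y+L_1\h Y)E_2^{-1}$. Comparing orders gives $Y=0$. The lower left block vanishes for the same reason. The upper left block $X=\sum_\nu X_\nu t^\nu$ satisfies $(\nu+L_1\h)X_\nu+X_\nu L_2=0$. It is therefore a finite sum, and $X=t^{-L_1\h}\Gamma t^{-L_2}$ for a constant matrix $\Gamma$. We have to show that $\Gamma=0$.

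Let $Y_i$ be the upper block row of $S_i^{-1}$ and let $G_i=Y_iG$. Then $t^{-L_i}G_i$ is a formal sum of terms $t^\kappa(\log t)^j$ with $\kappa\in\C$. Let $\gamma_i(t)$ be the finite sum of its terms with $\re\kappa\leq-\frac12$.

\emph{The rows of $\gamma_i$ are linearly independent functions.} We have $\dot Y_i=t^{-1}L_iY_i-Y_iF_i$. By Theorem~\ref{thm:classical}(ii), $Y_i$ is the expansion of a tame solution of $\dot Y=t^{-1}L_iY-YF_P$ on the corresponding side of $0$. This solution has full row rank for small $|t|$. For a constant row $c\neq0$, the formula $\psi\h=c|t|^{-L_i}Y$ then defines a nonzero solution of $\dot\psi=-F_P\h\psi$. By Theorem~\ref{thm:tame}(ii), the asymptotic series of $\psi\h G$ contains a term $|t|^\kappa(\log|t|)^j$ with $\re\kappa\leq-\frac12$. For $i=1$ this says that $c\gamma_1\not\equiv0$. For $i=2$ we substitute $\log t+\iu\pi$ for $\log|t|$, which preserves the set of exponents, and obtain $ce^{-\iu\pi L_2}\gamma_2\not\equiv0$.

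\emph{We have $\gamma_1(t)\h\Gamma\gamma_2(\tau)=0$ for all $t,\tau>0$.} Note that
\begin{equation}\label{eq:X}
\mathcal X=(S_1^*)^{-1}\wt\Delta\,\diag\bigl((\theta-L_2)^{-1},(\theta-E_2)^{-1}\bigr)\,tS_2^{-1}.
\end{equation}
By \eqref{eq:neumann}, the lower block contributes only polynomials in $\theta$ to the coefficients $\mathcal U_\nu$. Write $G_1^*X=\sum_\nu a_\nu t^\nu$ and $G_2=\sum_\mu g_\mu t^\mu$. Up to its sign, the contribution of the upper block is
\begin{equation}\label{eq:poles}
G_1^*X(\theta-L_2)^{-1}tG_2=\sum_{\nu,\mu}t^{\nu+\mu+1}a_\nu(\theta+\mu+1-L_2)^{-1}g_\mu .
\end{equation}
We compare it with the formal kernel
\begin{equation}\label{eq:kernel}
G_1(t)^*t^{-L_1\h}\,\Gamma\,\tau^{-L_2}G_2(\tau)=\sum_{\nu,\mu}t^\nu\tau^\mu a_\nu(t/\tau)^{L_2}g_\mu=\sum_{\lambda,\kappa,j}c_{\lambda\kappa j}\,t^\lambda\tau^\kappa\frac{\log^j(t/\tau)}{j!}.
\end{equation}
The Jordan form of $L_2$ gives matrices $N_{\zeta j}$, indexed by its eigenvalues $\zeta$, such that
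\[
t^{L_2}=\sum_{\zeta,j}t^\zeta\frac{\log^jt}{j!}N_{\zeta j},\qquad(\theta-L_2)^{-1}=\sum_{\zeta,j}(\theta-\zeta)^{-j-1}N_{\zeta j}.
\]
Setting $\lambda=\nu+\zeta$ and $\kappa=\mu-\zeta$, we see that \eqref{eq:poles} equals
\[
\sum_{\lambda,\kappa,j}c_{\lambda\kappa j}\,t^{\lambda+\kappa+1}(\theta+\kappa+1)^{-j-1}.
\]
Thus, if $c_{\lambda\kappa j}\neq0$, then $\lambda+\kappa+1$ is rational and the coefficient of $t^{\lambda+\kappa+1}$ in $\mathcal U$ has a pole at $-\kappa-1$. Suppose that also $\re\lambda,\re\kappa\leq-\frac12$. Then either $\lambda+\kappa+1<0$, or $\lambda+\kappa+1=0$ and the pole has real part $-\frac12$. Lemma~\ref{lem:allpass} excludes both cases. Hence the part of \eqref{eq:kernel} with $\re\lambda,\re\kappa\leq-\frac12$ vanishes, and this part is $\gamma_1(t)\h\Gamma\gamma_2(\tau)$.

The two statements together give $\Gamma=0$.
\end{proof}

\noindent We can now estimate the difference of the two expansions.

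\begin{theorem}\label{thm:match}
For all nonzero $\xi,\eta\in\C^n$ we have
\[
\ord\bigl(\xi\h(\Pi_1-\Pi_2)\eta\bigr)\geq\tfrac12\ord(\xi\h\Pi_1\xi)+\tfrac12\ord(\eta\h\Pi_2\eta)+\tfrac1d.
\]
\end{theorem}
\begin{proof}
If $r=0$ or $d=0$, then $\Pi_1=\Pi_2$. Otherwise let $K_i=U-G^*P_iT$. We apply \eqref{eq:red} and \eqref{eq:square} to the constant solutions with $u=0$, for which $s=0$. This gives
\[
\dot T=F_iT+GK_i,\qquad-\dot\Pi_1=K_1^*K_1,\qquad-\dot\Pi_2=K_2^\sharp K_2.
\]
In particular, for every constant $\xi$,
\begin{equation}\label{eq:K}
2\ord(K_i\xi)+1\geq\ord(\xi\h\Pi_i\xi).
\end{equation}
As operators, $GK_2=(\partial-F_2)T-T\partial$. Together with $K_1=K_2-G^*\Delta T$, this gives
\[
\mathcal UK_2=K_1+G^*\mathcal XT\partial.
\]
Moreover $K_1^*G^*=\partial T^*-T^*(\partial+F_1^*)$, and \eqref{eq:Delta} says that $(\partial+F_1^*)\mathcal X=\Delta$. Consequently,
\begin{equation}\label{eq:identity}
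K_1^*\mathcal UK_2=K_1^*K_1-(\Pi_1-\Pi_2)\partial+\partial\,T^*\mathcal XT\,\partial.
\end{equation}

To extract the middle term, we use the linear map
\[
\Lambda:\D\to\K,\qquad\sum_jb_j\partial^j\mapsto\sum_{j\geq1}(-1)^{j-1}b_j^{(j-1)}.
\]
It vanishes on $\K$ and on $\partial\D\partial$, and $\Lambda(b\partial)=b$ for $b\in\K$. The definition of $\ord_\rho$ gives
\[
\ord\Lambda(a)\geq\ord_\rho a+1+\rho\qquad\text{for all }a\in\D.
\]
Fix $0\leq\rho<1/d$. By Lemma~\ref{lem:block}, \eqref{eq:X} and \eqref{eq:neumann}, there are matrices $\mathcal X_N$ over $\D$ such that $\ord_\rho(\mathcal X-\mathcal X_N)\to+\infty$. Replace $\mathcal X$ by $\mathcal X_N$ on the right-hand side of \eqref{eq:identity}, and multiply by $\xi\h$ and $\eta$. The result is an element $a_N\in\D$ with $\Lambda(a_N)=-\xi\h(\Pi_1-\Pi_2)\eta$. Since $\ord_\rho\mathcal U\geq0$, we have
\[
\liminf_{N\to\infty}\ord_\rho a_N\geq\ord(K_1\xi)+\ord(K_2\eta).
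\]
Therefore $\ord(\xi\h(\Pi_1-\Pi_2)\eta)\geq\ord(K_1\xi)+\ord(K_2\eta)+1+\rho$. We conclude by using \eqref{eq:K} and letting $\rho\to1/d$.
\end{proof}

\subsection{The inverse of the required supply}

To pass to $\Pi^{-1}$ we need one more lemma. It rests on the observation, also used in \cite[Theorem 5.1]{MorH24}, that the kernel of a weakly decreasing positive semidefinite matrix function can only grow.

\begin{lemma}\label{lem:scale}
Let $Q\geq cI>0$ be weakly decreasing on $(0,\varepsilon)$ and tame at $0^+$. Then there are a constant invertible matrix $Z$ and a diagonal matrix $\Sigma\geq0$ with rational entries such that $t^\Sigma Z\h Q(t)Zt^\Sigma$ has a positive definite limit as $t\to0^+$.
\end{lemma}
\begin{proof}
For $\xi\neq0$ let $\sigma(\xi)=-\frac12\ord(\xi\h\wh Q\xi)\geq0$. By the triangle inequality, the sublevel sets of $\sigma$, together with $0$, form a flag of subspaces. Let the columns of $Z$ be a basis adapted to this flag, and let $\Sigma$ list their values of $\sigma$. We may assume that $Z=I$.

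The matrix $t^\Sigma Qt^\Sigma$ is tame, and it is bounded by the Cauchy--Schwarz inequality. So it has a limit $M_0\geq0$. The function $\tau^{-\Sigma}M_0\tau^{-\Sigma}=\lim_{t\to0^+}t^\Sigma Q(\tau t)t^\Sigma$ is weakly decreasing in $\tau$. Hence $\Ker M_0$ is invariant under $\tau^{-\Sigma}$ for $\tau\geq1$, and thus under $\Sigma$. If it were nontrivial, it would contain an eigenvector $\xi$ of $\Sigma$. By the choice of the basis, the eigenvalue is $\sigma(\xi)$. Then $\xi\h M_0\xi=\lim t^{2\sigma(\xi)}\xi\h Q\xi>0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:inverse}
Under (A1)--(A3), the function $\Phi$ defined by $\Phi(0)=0$ and $\Phi(t)=\Pi(t)^{-1}$ for $t\neq0$ is of class $\mathcal R_d$ on $(-\varepsilon,\varepsilon)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:tame} and \eqref{eq:bounds}, $\Phi$ is smooth for $t\neq0$ and tame on both sides, with expansions $\Phi_i=\Pi_i^{-1}$. We apply Lemma~\ref{lem:scale} to $\Pi(t)$ and to $-\Pi(-t)$. This gives
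\[
\Phi_i=Z_it^{\Sigma_i}M_it^{\Sigma_i}Z_i\h,
\]
where $M_i$ has order zero and its constant term has nonzero diagonal entries. Hence $\alpha_i=\ord\Phi_i$ is twice the smallest diagonal entry of $\Sigma_i$, and $\alpha_i\geq0$. By Theorem~\ref{thm:match}, the matrix $t^{\Sigma_1}Z_1\h(\Pi_1-\Pi_2)Z_2t^{\Sigma_2}$ has order at least $1/d$. Since $\Phi_2-\Phi_1=\Phi_1(\Pi_1-\Pi_2)\Phi_2$, we obtain
\[
\ord(\Phi_1-\Phi_2)\geq\tfrac12(\alpha_1+\alpha_2)+\tfrac1d>\min\{\alpha_1,\alpha_2\}.
\]
This forces $\alpha_1=\alpha_2=:\alpha$. Write $\Phi\sim\sum a_\nu t^\nu$ at $0^+$ and $\Phi\sim\sum b_\nu|t|^\nu$ at $0^-$. Then
\[
a_\nu=e^{\iu\pi\nu}b_\nu\qquad\text{for all }\nu<\alpha+1/d.
\]
All coefficients are Hermitian, so in this range they vanish unless $\nu$ is an integer. Moreover, $a_\alpha\geq0$ and $b_\alpha\leq0$ are nonzero. Hence $\alpha$ is odd, and $\alpha\geq1$.

If $d=0$, both expansions are the same power series, so $\Phi\in\mathcal C^\infty$. If $d\geq1$, then $\Phi-a_1t$ is tame with order at least $1+1/d$ on both sides. Thus $\Phi\in\mathcal C^1$ and $\ddot\Phi=O(|t|^{1/d-1})$, so $\dot\Phi$ is H\"older continuous with exponent $1/d$ near $0$.
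\end{proof}

\section{Storage functions of optimal regularity}\label{sec:main}

We return to an arbitrary analytic passive system \eqref{eq:sys}, with $R=D+D\h$ and $d$ as in \eqref{eq:d}. Its fundamental matrix $X$ is analytic. The substitution $x=X\wt x$ preserves $D$, analyticity, passivity and the class $\mathcal R_d$, so in the proofs we may assume that $A=0$. We first regularize a dissipative function near one time.

\begin{lemma}\label{lem:local}
Let \eqref{eq:sys} be analytic with $A=0$, let $Q$ be dissipative, and let $t_0\in\T$. On some open interval around $t_0$ there is a dissipative $Q'\in\mathcal R_d$ such that $Q'\leq Q$ for $t\leq t_0$ and $Q'\geq Q$ for $t\geq t_0$.
\end{lemma}
\begin{proof}
Let $t_0=0$. Replacing $C$ by $C-B\h Q(0)$ subtracts $Q(0)$ from all dissipative functions, so we may assume that $Q(0)=0$. If now $C\equiv0$, then $Q'=0$ works, because $R\geq0$ and $Q$ is weakly decreasing.

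Otherwise, let the columns of $E$ be an orthonormal basis of the span of the ranges of all $C(t)\h$. Consider the auxiliary system
\[
\dot p=E\h C\h u,\qquad s'=u\h Ru-2\re(u\h B\h Ep).
\]
It has at most $n$ states and the same $R$, and it satisfies (A1) and (A2). If $x$ and $p$ are driven by the same input, then
\begin{equation}\label{eq:dual}
s=s'+2\ddt\re(x\h Ep).
\end{equation}
Given $u$, we take $p(0)=0$ and choose $x(0)$ so that $x(t)$ is a prescribed vector $\xi$. Since $Q(0)=0$, \eqref{eq:diss} gives
\begin{equation}\label{eq:legendre}
\pm\Bigl(\int_0^ts'+2\re\bigl(\xi\h Ep(t)\bigr)-\xi\h Q(t)\xi\Bigr)\geq0\qquad\text{for }\pm t>0.
\end{equation}
Choosing $\xi=\mp cEp(t)$, where $c>0$ is such that $c\|Q\|\leq1$ near $0$, proves (A3).

Let $\Pi$ and $\Phi$ belong to the auxiliary system, and set $Q'=-E\Phi E\h$. By Theorem~\ref{thm:inverse}, $Q'\in\mathcal R_d$ and $Q'(0)=0$. Taking the infimum in \eqref{eq:legendre} over all inputs with $p(t)=-\Phi(t)E\h\xi$ gives $\pm(Q'-Q)\geq0$ for $\pm t>0$.

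It remains to check that $Q'$ is dissipative. For $t\neq0$ we have
\[
p\h\Pi p+2\re(x\h Ep)=x\h Q'x+(p+\Phi E\h x)\h\Pi(p+\Phi E\h x).
\]
Given $t\neq0$, a state $x(t)$ and a constant input $u$, choose $p(t)=-\Phi(t)E\h x(t)$. Then the last term has derivative zero at $t$. By \eqref{eq:dual}, at this time
\[
s-\ddt(x\h Q'x)=s'-\ddt(p\h\Pi p)\geq0.
\]
By continuity, the dissipation rate of $Q'$ is nonnegative at $t=0$ as well.
\end{proof}

\noindent The inequalities in Lemma~\ref{lem:local} have the signs needed to join the local functions smoothly.

\begin{theorem}\label{thm:main}
Every analytic passive system \eqref{eq:sys} has a storage function $V_{\wt Q}$ with $\wt Q\in\mathcal R_d$, where $d=\min\{n,k-1\}$. In particular, $\wt Q\in\mathcal C^{1,1/n}_{\mathrm{loc}}$. Moreover, given any quadratic storage function $V_Q$ and any set $\T_0\subseteq\T$ without accumulation points in $\T$, one can achieve $\wt Q=Q$ on $\T_0$.
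\end{theorem}
\begin{proof}
A quadratic storage function $V_Q$ exists by \cite[Corollary 4.4]{MorH24}. Assume that $A=0$. For $\tau\in\T$, let $I_\tau$ and $Q_\tau$ be the interval and the function given by Lemma~\ref{lem:local}.

Any two times $a<b$ are the ends of a finite increasing sequence of times in which consecutive intervals $I_\tau$ intersect. Indeed, let $c$ be the supremum of the points of $[a,b]$ that can be reached in this way from $a$. The interval $I_c$ contains such a point, so $c$ can be reached. Then all later points of $I_c$ can be reached as well, and hence $c=b$. We can thus choose an increasing sequence $(t_j)_{j\in\mathbb Z}$ that contains $\T_0$, tends to the two ends of $\T$, and satisfies $I_{t_j}\cap I_{t_{j+1}}\neq\emptyset$.

The open interval $J_j=I_{t_j}\cap I_{t_{j+1}}\cap(t_j,t_{j+1})$ is nonempty, and $Q_{t_j}\geq Q\geq Q_{t_{j+1}}$ on it. Let $\chi_j$ be smooth and decrease from $1$ to $0$ within a compact subinterval of $J_j$. Define
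\[
\wt Q=\chi_jQ_{t_j}+(1-\chi_j)Q_{t_{j+1}}\qquad\text{on }[t_j,t_{j+1}].
\]
Then $\wt Q=Q_{t_j}$ near $t_j$, so $\wt Q\in\mathcal R_d$ and $\wt Q(t_j)=Q(t_j)$. The dissipation rate of $\wt Q$ is a convex combination of those of $Q_{t_j}$ and $Q_{t_{j+1}}$, plus the nonnegative term $-\dot\chi_j\,x\h(Q_{t_j}-Q_{t_{j+1}})x$. Hence $\wt Q$ is dissipative, and in particular weakly decreasing. For every $t$ there is some $t_j\geq t$, so $\wt Q(t)\geq Q(t_j)\geq0$.
\end{proof}

\noindent Combining this with Section~\ref{sec:lower}, we obtain the optimal regularity.

\begin{corollary}\label{cor:sharp}
Let $n\geq1$, $2\leq k\leq\infty$ and $d=\min\{n,k-1\}$. Consider the analytic passive systems with $n$ states for which all zeros of $\det(D+D\h)$ have order at most $2k$. Each of them has a quadratic storage function of class $\mathcal C^{1,1/d}_{\mathrm{loc}}$. If $d\geq2$, one of them has no storage function of class $\mathcal C^{1,\beta}_{\mathrm{loc}}$ in time for any $\beta>1/d$. If $d=1$, one of them has no storage function that is twice differentiable in time.
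\end{corollary}
\begin{proof}
Existence is Theorem~\ref{thm:main}. For the other statements, take the system with $d$ states from Theorem~\ref{thm:lower} or~\ref{thm:lower1}. It has $D+D\h=t^{2d+2}$, and $2d+2\leq2k$. Append $n-d$ constant states that do not affect the output. Every storage function of the enlarged system restricts to one of the original system.
\end{proof}

\noindent The interpolation property also shows that the regular storage functions are dense among the quadratic ones.

\begin{corollary}
Every quadratic storage function of an analytic passive system is the pointwise limit of a sequence of quadratic storage functions of class $\mathcal R_d$.
\end{corollary}
\begin{proof}
Assume that $A=0$. Apply Theorem~\ref{thm:main} to an increasing sequence of finite sets whose union is dense and contains all discontinuities of $Q$. The resulting functions converge to $Q$ on this union. Since they are weakly decreasing, they also converge at every point where $Q$ is continuous.
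\end{proof}

\noindent We close this section with an elementary example showing that analyticity cannot be replaced by smoothness.

\begin{example}\label{ex:smooth}
Let $b(t)=e^{-1/t^2}$ with $b(0)=0$, and let $q(t)=1$ for $t<0$ and $q(t)=0$ for $t\geq0$. The scalar system $\dot x=bu$, $y=bqx$ on $\R$ has coefficients of class $\mathcal C^\infty$, and $V_q$ is a storage function for it. On each half-line, the argument for \eqref{eq:goh} shows that every quadratic storage function $V_Q$ satisfies $bQ=bq$. Hence all of them jump at $t=0$.
\end{example}

\section{Conclusion}

We have determined how far the regularity in the existence theorem of \cite{MorH24} can be improved for analytic coefficients. A passive system with $n$ states then has a quadratic storage function of class $\mathcal C^{1,1/n}_{\mathrm{loc}}$. Single-input systems with polynomial coefficients show that the exponent is optimal, even if nonquadratic storage functions are admitted. If the zeros of $\det(D+D\h)$ have order at most $2k$ with $k\geq2$, the same statements hold with $\min\{n,k-1\}$ in place of $n$. If they have order at most two, a smooth storage function exists.

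For an analytic system, passivity is therefore equivalent to the existence of a positive semidefinite $\mathcal C^1$ solution of the KYP inequality. A search restricted to polynomial or $\mathcal C^2$ storage functions can instead fail, already for one state and polynomial coefficients.

\appendix
\section{Appendix}

The following lemma was used in the proof of Theorem~\ref{thm:tame}.

\begin{lemma}\label{lem:limit}
Let the matrix $\mathcal A$ and the vector $\omega\not\equiv0$ be meromorphic, and let $Y$ be a fundamental matrix of $\dot Y=\mathcal AY$ on $(0,\varepsilon)$. Suppose that the line spanned by $Y(\tau)^{-1}\omega(\tau)$ converges, as $\tau\to0^+$, to the line spanned by $c\neq0$. Then $Y(t)c=g(t)a(t)$, where $g$ is a scalar function and $a$ is tame at $0^+$ with $\wh a\neq0$.
\end{lemma}
\begin{proof}
Let $\nabla=\ddt-\mathcal A$. We first reduce to the case where $\omega$ is \emph{cyclic}, i.e., where $\omega,\nabla\omega,\ldots$ span the whole space over the field of meromorphic germs. Let $\Omega=[\omega,\nabla\omega,\ldots,\nabla^{l-1}\omega]$, with $l$ maximal such that the columns are independent over this field. Then $\nabla\Omega=-\Omega\mathcal A_1$ for a meromorphic $\mathcal A_1$, and $e_1$ is cyclic for $\mathcal A_1$. If $Y_1$ is a fundamental matrix for $\mathcal A_1$, then $\Omega Y_1=YC_1$ with $C_1$ constant and injective. Hence $Y^{-1}\omega=C_1Y_1^{-1}e_1$. The line spanned by $Y_1^{-1}e_1$ therefore converges to that of a vector $c'$ with $c=C_1c'$, and $Yc=\Omega Y_1c'$. Since $\Omega$ is injective over $\K$, it suffices to prove the lemma for $\mathcal A_1$ and $e_1$.

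Assume then that $\omega$ is cyclic. The matrix $S$ in \eqref{eq:normal} solves a linear differential equation with tame coefficients. By Theorem~\ref{thm:classical}(ii), after a constant change of basis,
\[
Y=S(t)\diag_j\bigl(e^{\phi_j}t^{\lambda_j}t^{J_j}\bigr),
\]
where now $S$ is tame and $\wh S$ is invertible. Split the tame vector $S^{-1}\omega$ into blocks $b_j$. Its expansion is cyclic for the block diagonal matrix \eqref{eq:normal}, so $\wh b_j\neq0$ for every $j$. Let $\beta_jt^{\nu_j}$ be the leading term of $\wh b_j$, and let $l_j$ be maximal with $J_j^{l_j}\beta_j\neq0$. The $j$-th block of $Y(\tau)^{-1}\omega(\tau)$ is then
\[
g_j(\tau)\bigl(v_j+o(1)\bigr),\qquad g_j(\tau)=e^{-\phi_j(\tau)}\tau^{\nu_j-\lambda_j}|\log\tau|^{l_j},\qquad v_j=\frac{J_j^{l_j}\beta_j}{l_j!}\in\Ker J_j\setminus\{0\}.
\]
Consequently, the blocks of $c$ have the form $\mu_jv_j$ with $\mu_j\in\C$, and $g_i/g_j\to\mu_i/\mu_j$ whenever $\mu_i\mu_j\neq0$. For such $i,j$, the continuous logarithm
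\[
\log(g_i/g_j)=\phi_j-\phi_i+(\nu_i-\nu_j-\lambda_i+\lambda_j)\log\tau+(l_i-l_j)\log|\log\tau|
\]
is bounded as $\tau\to0^+$. This forces $\phi_i=\phi_j$ and $\lambda_i-\nu_i=\lambda_j-\nu_j$. Denoting the common values by $\phi$ and $\lambda$, we obtain
\[
Y(t)c=e^{\phi(t)}t^\lambda\,a(t),\qquad a(t)=S(t)\bigl(\mu_jt^{\nu_j}v_j\bigr)_j .
\]
The vector $a$ is tame and $\wh a\neq0$, as claimed.
\end{proof}

\end{document}
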